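# A Short Proof of Asymptotic Normality for the Commodity-Specific Defactored IV Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Aslanidis, Bariviera, Kapetanios, Sarafidis and Ventouri (2026), the asymptotic normality of their commodity-specific instrumental-variable estimator. Two identities for the residual of a truncated singular value decomposition replace the asymptotic theory of principal components. The proof needs no rotation matrix, eigenvalue limit or perturbation series, and it treats all instruments at once. We state the conditions that the original argument leaves implicit and show that no case of the printed theorem is lost. In fact, when the market variables are exact leave-one-out averages, the printed hypotheses are mutually inconsistent. Our proof does not use this inconsistency, and it applies to a wider class of market variables in which the hypotheses can be met.

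## 1 Introduction

Defactored instrumental-variable (IV) estimators remove latent common factors from the regressors and use the remaining variation as instruments (Norkutė et al., 2021; Chen et al., 2025). Aslanidis et al. (2026), henceforth ABKSV, use this approach to estimate how individual commodities respond to micro and market risk. Inference rests on their Theorem 2, which states that each commodity's estimator is $\sqrt T$-consistent and asymptotically normal.

The difficulty is to show that estimating the factors has no first-order effect on the IV score. The estimated factor projection has error of order $T^{-1/2}$, and it sits between two vectors of length of order $\sqrt T$. A norm bound therefore gives $O_p(1)$ for the normalised error, where $o_p(1)$ is needed. ABKSV close this gap with nine statements about rotated principal components, for which they appeal to Bai (2003, 2009). They then expand the projection into four terms and treat the instrument blocks in turn.

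Our contribution is threefold. First, we obtain everything needed about principal components from two exact identities and three moment calculations. Second, we show that the error in the projection asymptotically annihilates the commodity's own idiosyncratic errors. One decomposition then handles every instrument at every lag, and the over-identification test in ABKSV's Theorem 3 follows as well. Third, we clarify which hypotheses are needed and when they can hold together.

The closest earlier simplification is Bai and Ng (2020), whose argument retains rotation matrices, the limit of $\widehat F'F/T$ under distinct eigenvalues, and assumed bounds on cross-products of the errors. First-order expansions of estimated factor spaces are well known; see Bai (2003), Moon and Weidner (2015) and Zhong and Ling (2026). Liao et al. (2026) treat factor-augmented IV regression through random-matrix local laws, under serial independence.

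Our ingredients are classical. Coupling the left and right singular subspaces is the idea of Wedin (1972); see also Cai and Zhang (2018). Our bound on the noise matrix follows Lemma 1 of Bai and Ng (2020), and the use of a weighted cross-sectional average is in the spirit of Pesaran (2006). The collinearity in Section 4 is a form of the reflection problem of Manski (1993), whose asymptotic version is studied by Hayes and Levin (2024). What we add is the short route from these ideas to the theorem.

## 2 Model and Estimator

### 2.1 Model Specification

There are $N$ commodities, observed over $T$ periods and divided into $J$ sectors of sizes $N_s$. Let $r_j\in\mathbb R^T$ be the return on commodity $j$, and let $r_{-j}$ be the average return of the other members of its sector. The sector averages $\bar r_s$ form the columns of $R$. For a fixed commodity $i$,

$$
r_i=C_i\theta_i+u_i,\qquad C_i=(r_{-i},X_i,Y_i),\qquad u_i=G\gamma_i+\varepsilon_i ,\tag{1}
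$$

and the characteristics of all commodities satisfy

$$
X_j=r_{-j}\phi_j'+F\Lambda_j'+V_j,\qquad j=1,\dots,N. \tag{2}
$$

Here $X_j$ is $T\times K_x$ and $F$ is $T\times K$. The $NK_x\times K$ matrix $\Lambda$ stacks the $\Lambda_j$. A subscript $\tau$ denotes a lag of $\tau$ periods. We write $\|\cdot\|$ for the spectral norm, in which all orders of magnitude are measured, and $\|\cdot\|_F$ for the Frobenius norm.

In ABKSV, the market block $Y_i$ is the average of $X_j$ over the other members of the sector of $i$. We allow any $Y_i$ of fixed width such that

$$
Y_{i,\tau}=r_{-i,\tau}a'+F_\tau L'+V^y_\tau+o_p(\sqrt T),\qquad a,L=O_p(1), \tag{3}
$$

where $V^y$ is an idiosyncratic component. Lemma A.1 shows that the leave-one-out average is the special case $V^y=0$. The block may also be absent. We call $\varepsilon_i$ and the columns of $V_{i,\tau}$ and $V^y_\tau$, at all lags used, the *own errors* of commodity $i$.

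### 2.2 The Defactored IV Estimator

Let $M_{R,\tau}$ be the projection onto the orthogonal complement of the columns of $R_\tau$. The matrix $\widehat F_\tau$ is $\sqrt T$ times the $K$ leading orthonormal eigenvectors of

$$\sum_j M_{R,\tau}X_{j,\tau}X_{j,\tau}'M_{R,\tau}.$$

As in ABKSV's proof, $K$ is known; a consistent estimate would change nothing. Let $P_\tau$ and $\widehat P_\tau$ project onto the columns of $F_\tau$ and $\widehat F_\tau$. Set $M_\tau=I-P_\tau$ and $\widehat M_\tau=I-\widehat P_\tau$.

The $q$ columns of the instrument matrix $\widehat Z_i$ are those of

$$
r_{-i,\tau}\ \ (0\le\tau\le\zeta_r),\qquad \widehat M_\tau X_{i,\tau}\ \ (0\le\tau\le\zeta_x),\qquad \widehat M_\tau Y_{i,\tau}\ \ (0\le\tau\le\zeta_y),
$$

with fixed lag orders. Replacing $\widehat M_\tau$ by $M_\tau$ gives $Z_i$. The estimator of $\theta_i\in\mathbb R^p$ is

$$
\widehat\theta_i=(\widehat A_i'\widehat B_i^{-1}\widehat A_i)^{-1}\widehat A_i'\widehat B_i^{-1}\,T^{-1}\widehat Z_i'\widehat M_0r_i,
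$$

where $\widehat A_i=T^{-1}\widehat Z_i'\widehat M_0C_i$ and $\widehat B_i=T^{-1}\widehat Z_i'\widehat M_0\widehat Z_i$.

## 3 Asymptotic Framework

Throughout, $N,T\to\infty$ with $N/T\to c\in(0,\infty)$. Let $\mathcal H$ be the sigma-field generated by the coefficients and loadings. The following conditions hold conditionally on $\mathcal H$, for almost every realisation, and at every lag used.

**Assumption 1 (Idiosyncratic errors).**
(i) The processes generating $V_1,\dots,V_N$ are independent, with mean zero and uniformly bounded fourth moments. The covariance matrices of the columns of $V_{j,\tau}$ have uniformly bounded norm.
(ii) Each own error has norm $O_p(\sqrt T)$ and is independent of the collection of processes $(V_j)_{j\ne i}$.

**Assumption 2 (Factors and loadings).** The matrices $F_\tau'F_\tau/T$ and $\Lambda'\Lambda/N$ and their inverses are $O_p(1)$. Uniformly in $j$, $\mathbb E\|V_{j,\tau}'F_\tau\|_F^2=O(T)$. Moreover, $G\gamma_i=F_0b$ with $b=O_p(1)$.

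**Assumption 3 (Sector returns).**
(i) $J$ is fixed, $N_s/N\to\pi_s>0$, $\max_j\|r_{j,\tau}\|=O_p(\sqrt T)$, $\sum_j\|\phi_j\|^2=O_p(N)$ and $R_\tau'F_\tau=0$.
(ii) $\widehat F_0'M_0r_{-i,\tau}=o_p(\sqrt T)$.

**Assumption 4 (Own errors are not common).** The projection of each own error onto the columns of $(F_\tau,R_\tau)$ is $o_p(\sqrt T)$.

**Assumption 5 (Identification and limiting distribution).** $\widehat A_i\to_pA_i$ with rank $p$, $\widehat B_i\to_pB_i>0$, and $T^{-1/2}Z_i'M_0u_i\to_dN(0,\Omega_i)$ with $\Omega_i>0$.

**Remark 1.** Assumptions 1, 2, 3(i) and 5 are taken from ABKSV's Assumptions 1–3, 5, A.0–A.2 and A.4(i). We read their pervasiveness condition as one on the $K\times K$ matrices $\Lambda_j'\Lambda_j$.

Assumption 3(ii) is a weaker form of their A.4(iii), which assumes $(\widehat F_0-F_0H)'r_{-i,\tau}=O_p(1)$. Their rotation $H$ is specified through its properties, which include $(\widehat F_0-F_0H)'F_0=O_p(1)$; the least-squares rotation makes this quantity zero. For any such $H$, their assumption gives

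$$\widehat F_0'M_0r_{-i,\tau}=(\widehat F_0-F_0H)'(I-P_0)r_{-i,\tau}=O_p(1).$$

We do not need their eighth moments, the dependence conditions on $\varepsilon_i$ and on the projected errors, or their Assumptions 4, A.2(iv)–(v), A.3 and A.4(ii).

**Remark 2.** Three points are implicit in ABKSV and explicit here.

- Their proof applies all its bounds conditionally on $\mathcal H$, although only Assumption 5 is printed in that form.
- They print A.0 and A.4(iii) for different ranges of lags. We use the union, since $X_{i,\tau}$ contains $r_{-i,\tau}$.
- Assumption 4 is not in their list. For the sector returns, they refer in the text to maintained orthogonality with the idiosyncratic disturbance. For the factors, a condition of this kind is among the hypotheses of Bai (2003), which they invoke, and Chen et al. (2025, Assumption C) impose full independence.

Section 4 shows that these points exclude no case of the printed theorem, and that Assumption 4 cannot be deleted from ours.

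**Theorem 1 (Limiting Distribution of the IV Estimator).** *Under Eqs. (1)–(3) and Assumptions 1–5, conditionally on $\mathcal H$ and for almost every realisation,*

$$
\sqrt T(\widehat\theta_i-\theta_i)\to_dN(0,\Psi_i\Omega_i\Psi_i'),\qquad \Psi_i=(A_i'B_i^{-1}A_i)^{-1}A_i'B_i^{-1}.
$$

*Proof.* See the Appendix. ∎

This is the conclusion of ABKSV's Theorem 2. Their Theorem 3 follows by the standard argument of Hansen (1982).

**Corollary 1 (Over-Identification Test).** *Suppose also that $\widehat\Omega_i\to_p\Omega_i$, and let $\bar g(\theta)=T^{-1}\widehat Z_i'\widehat M_0(r_i-C_i\theta)$. Then, in the same conditional sense,*

$$\min_\theta\, T\,\bar g(\theta)'\widehat\Omega_i^{-1}\bar g(\theta)\to_d\chi^2_{q-p}.$$

*Proof.* See the Appendix. ∎

## 4 Scope of the Assumptions

Averaging over a large sector removes the idiosyncratic part of the characteristics, and defactoring removes the latent part. What remains of a leave-one-out average is proportional to $r_{-i}$, which is already an instrument.

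**Proposition 1 (Collinearity of Leave-One-Out Instruments).** *Let $Y_i$ be the leave-one-out sector average of the $X_j$. Suppose that Eq. (2) and Assumptions 1(i) and 3(i) hold at lag zero, conditionally or unconditionally. Then $\lambda_{\min}(\widehat B_i)\to_p0$ in the same sense, so $\widehat B_i$ cannot have a positive definite conditional limit.*

*Proof.* See the Appendix. ∎

Proposition 1 uses only hypotheses printed in ABKSV and none of the points in Remark 2. Their Theorem 2, read literally, is therefore true vacuously, and no case of it lies outside Theorem 1. Vacuous truth gives no support for inference, and the proof of Theorem 1 does not use Proposition 1. The next example shows that Theorem 1 has content, and that this content depends on Assumption 4.

**Example 1.** Take one characteristic, one factor and no lags, with $\Lambda_j=1$, $\phi_j=0$, $\theta_i=0$ and $\gamma_i=0$. Let $V_1,\dots,V_N$, $\varepsilon_i$, $Y_i=V^y$ and the $J$ columns of a matrix $R^*$ be independent $N(0,I_T)$ vectors. For a constant $\lambda$, set

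$$
F=\lambda\varepsilon_i+h,\qquad h=(N-1)^{-1/2}\sum_{j\ne i}V_j .
$$

Choose the returns $r_j$, $j\ne i$, to be equal within sectors and such that $R=M_0R^*$.

If $\lambda=0$, all of Assumptions 1–5 hold. If $\lambda\ne0$, only Assumption 4 fails. In both cases the estimated coefficient $\widehat\alpha_i$ on $X_i$ satisfies

$$
\sqrt T\,\widehat\alpha_i\to_dN\!\left(\frac{\lambda}{(1+\lambda^2)\sqrt c},\ \frac1{1+\lambda^2}\right),
$$

so the limit is miscentred when $\lambda\neq0$. These claims are verified at the end of the Appendix.

## 5 Concluding Remarks

Asymptotic normality of the defactored IV estimator requires little information about the estimated factors. Their projection is accurate to order $T^{-1/2}$, and its leading error is a cross-sectional average that is nearly orthogonal to any one commodity's errors. We show only that the remainder in the normalised score is $o_p(1)$. This suffices for ABKSV's Theorems 2 and 3; we do not treat their Mean Group estimator. Proposition 1 concerns growing sectors. It suggests that inference on leave-one-out market effects calls for sectors of fixed size, or for market variables with variation of their own.

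## Appendix: Proofs of Theoretical Results

Fix a realisation of $\mathcal H$, so that the loadings are constants. In the three lemmas we also fix a lag and omit its subscript. Put $V=(V_1,\dots,V_N)$ and $D=(M_Rr_{-1}\phi_1',\dots,M_Rr_{-N}\phi_N')$. Since $M_RF=F$, the matrix to which principal components are applied is

$$
W=M_R(X_1,\dots,X_N)=F\Lambda'+E,\qquad E=M_RV+D.
$$

Define $\Delta=\widehat P-P$ and $\bar V=V\Lambda(\Lambda'\Lambda)^{-1}$.

**Lemma A.1 (Size of the noise).**
*(a) Under Assumptions 1(i) and 3(i), $D=O_p(1)$ and $E=o_p(T)$. The leave-one-out average of the $X_j$ equals $r_{-i}\bar\phi'+F\bar\Lambda'+O_p(1)$, where $\bar\phi$ and $\bar\Lambda$ are the corresponding averages of the loadings.*
*(b) Under Assumption 2 as well, $E\Lambda$ and $E'F$ are $O_p(T)$, and $\bar V=O_p(1)$.*

*Proof.* (a) For $j$ in sector $s$, uniformly in $j$,

$$
r_{-j}-\bar r_s=\frac{\bar r_s-r_j}{N_s-1}=O_p(T^{-1/2}). \tag{A.1}
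$$

As $M_R\bar r_s=0$, we get $\|D\|_F^2=O_p(T^{-1})\sum_j\|\phi_j\|^2=O_p(1)$. Next, $\|\mathbb EVV'\|=O(N)$, and independence gives

$$
\mathbb E\|VV'-\mathbb EVV'\|_F^2\le\sum_j\mathbb E\|V_j\|_F^4=O(NT^2).
$$

Hence $\|V\|=O_p(T^{3/4})$ and $E=o_p(T)$. The last claim follows by averaging Eq. (2) and using Eq. (A.1), because the average of the $V_j$ has mean squared Frobenius norm $O(T/N)$.

(b) We have

$$
\mathbb E\|V\Lambda\|_F^2=\sum_j\mathbb E\|V_j\Lambda_j\|_F^2=O(NT),\qquad
\mathbb E\|V'F\|_F^2=\sum_j\mathbb E\|V_j'F\|_F^2=O(NT).
$$

Combine these bounds with $M_RF=F$ and $D=O_p(1)$. ∎

Take a singular value decomposition of $W$ whose $K$ leading left vectors are the columns of $\widehat F/\sqrt T$. Let $\widehat Q$ project onto the orthogonal complement of the $K$ leading right vectors. The residual of the truncated decomposition satisfies

$$
U:=\widehat MW=W\widehat Q,\qquad \|U\|=\sigma_{K+1}(W)\le\|E\|. \tag{A.2}
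$$

The inequality holds because the span of the $K+1$ leading right vectors contains a unit vector $w$ with $\Lambda'w=0$, for which $Ww=Ew$.

**Lemma A.2 (The estimated factor space).** *Under Assumptions 1(i), 2 and 3(i),*

$$
\widehat MF=-\widehat MM_R\bar V+o_p(1)=O_p(1),\qquad \Delta=O_p(T^{-1/2}).
$$

*Proof.* By Eq. (A.2), $\widehat MW\Lambda=U\widehat Q\Lambda$ and $\widehat QW'F=U'\widehat MF$. Substituting $W=F\Lambda'+E$ gives

$$
\widehat MF=\big(U\,\widehat Q\Lambda-\widehat ME\Lambda\big)(\Lambda'\Lambda)^{-1},\qquad
\widehat Q\Lambda=\big(U'\,\widehat MF-\widehat QE'F\big)(F'F)^{-1}. \tag{A.3}
$$

Both inverses are $O_p(T^{-1})$, and $U=o_p(T)$. Take norms, add, and use Lemma A.1(b). The sum $m=\|\widehat MF\|+\|\widehat Q\Lambda\|$ then satisfies $m\le o_p(1)\,m+O_p(1)$, so $m=O_p(1)$.

The term containing $U$ in the first identity of Eq. (A.3) is therefore $o_p(1)$. Since $E\Lambda(\Lambda'\Lambda)^{-1}=M_R\bar V+o_p(1)$, the expansion follows. Finally, $P$ and $\widehat P$ both have rank $K$, so

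$$
\|\Delta\|_F^2=2\operatorname{tr}(\widehat MP)=2\|\widehat MF(F'F)^{-1}F'\|_F^2=O_p(T^{-1}).\qquad∎
$$

**Lemma A.3 (Own errors).** *Under Assumptions 1, 2 and 3(i), every own error $\xi$ that satisfies Assumption 4 has $\widehat M\xi=\xi+o_p(\sqrt T)$ and $\Delta\xi=o_p(1)$.*

*Proof.* We have $\widehat M\xi=\xi-P\xi-\Delta\xi=\xi+o_p(\sqrt T)$, and hence also $M_R\widehat M\xi=\xi+o_p(\sqrt T)$. By Assumption 1,

$$
\mathbb E\Big(\big\|\sum_{j\ne i}\Lambda_j'V_j'\xi\big\|^2\,\Big|\,\xi\Big)=O(N)\|\xi\|^2 ,
$$

while $\Lambda_i'V_i'\xi=O_p(T)$. Thus $\bar V'\xi=O_p(1)$, and Lemma A.2 gives

$$
F'\widehat M\xi=-\bar V'M_R\widehat M\xi+o_p(\sqrt T)=o_p(\sqrt T).
$$

Squaring $\widehat P=P+\Delta$ gives $\Delta=\Delta P+P\Delta+\Delta^2$, where $P\Delta=-P\widehat M$. Therefore

$$
\Delta\xi=\Delta\,P\xi-F(F'F)^{-1}\,F'\widehat M\xi+\Delta^2\xi .
$$

The first two terms are $O_p(T^{-1/2})\,o_p(\sqrt T)$, and the third is $O_p(T^{-1/2})$. ∎

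**Proposition A.1 (Equivalence of the scores).** *Under Eqs. (1)–(3) and Assumptions 1–4,*

$$\widehat Z_i'\widehat M_0u_i=Z_i'M_0u_i+o_p(\sqrt T).$$

*Proof.* Let $\widehat z$ and $z$ be corresponding columns of $\widehat Z_i$ and $Z_i$, at lag $\tau$, and write $r=r_{-i,\tau}$. Either $\widehat z=z=r$, or $z=M_\tau x$ and $\widehat z=z-\Delta_\tau x$ for a column $x=O_p(\sqrt T)$ of $X_{i,\tau}$ or $Y_{i,\tau}$. Eq. (A.1) and $R_\tau'F_\tau=0$ give $P_\tau r=o_p(1)$. By Eqs. (2)–(3) and Assumption 4, in every case

$$
z=\kappa r+\xi+o_p(\sqrt T), \tag{A.4}
$$

where $\kappa=O_p(1)$ and $\xi$ is an own error or zero. The difference to be bounded is

$$
\widehat z'\widehat M_0u_i-z'M_0u_i=(\widehat z-z)'\widehat M_0u_i-z'\Delta_0u_i . \tag{A.5}
$$

For the first term, Lemmas A.2 and A.3 give $\widehat M_0u_i=\widehat M_0F_0b+\widehat M_0\varepsilon_i=\varepsilon_i+o_p(\sqrt T)$. The same lemmas at lag $\tau$ give $\Delta_\tau\widehat M_0u_i=o_p(1)$. The first term is thus $o_p(\sqrt T)$.

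For the second term, $\Delta_0\xi=o_p(1)$ and $\Delta_0u_i=-\widehat M_0F_0b+o_p(1)=O_p(1)$. By Eq. (A.4),

$$z'\Delta_0u_i=-\kappa\,b'F_0'\widehat M_0r+o_p(\sqrt T).$$

Splitting $r=M_0r+P_0r$ yields

$$
F_0'\widehat M_0r=-\frac{F_0'\widehat F_0}{T}\,\widehat F_0'M_0r+(\widehat M_0F_0)'(\widehat M_0F_0)(F_0'F_0)^{-1}F_0'r .
$$

The first summand is $o_p(\sqrt T)$ by Assumption 3(ii), and the second is $O_p(1)$ by Lemma A.2. Hence Eq. (A.5) is $o_p(\sqrt T)$ for each of the finitely many columns. ∎

**Proof of Theorem 1.** By Proposition A.1 and Assumption 5,

$$\widehat s:=T^{-1/2}\widehat Z_i'\widehat M_0u_i\to_dN(0,\Omega_i).$$

Eq. (1) gives $\sqrt T(\widehat\theta_i-\theta_i)=(\widehat A_i'\widehat B_i^{-1}\widehat A_i)^{-1}\widehat A_i'\widehat B_i^{-1}\widehat s$, and the matrix multiplying $\widehat s$ converges in probability to $\Psi_i$. Slutsky's theorem completes the proof. ∎

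This proves the main result. The remaining arguments concern Corollary 1 and Section 4.

**Proof of Corollary 1.** The statistic is the squared distance from $\widehat\Omega_i^{-1/2}\widehat s$ to the column space of $\widehat\Omega_i^{-1/2}\widehat A_i$. The vector converges in distribution to $N(0,I_q)$, and the matrix converges in probability to a constant matrix of rank $p$. ∎

**Proof of Proposition 1.** Work at lag zero. Lemma A.1(a) and Eq. (A.2) do not require the loadings to be constant, so they hold under either law. Let $y$ be the first column of $Y_i$. By Lemma A.1(a),

$$y-\bar\phi_1r_{-i}=F\Lambda'w+O_p(1),$$

where $w$ is an averaging vector with $\|w\|=(N_s-1)^{-1/2}$. By Eq. (A.2),

$$\|\widehat MF\Lambda'\|=\|U-\widehat ME\|\le2\|E\|=o_p(T).$$

Hence $\widehat M(y-\bar\phi_1r_{-i})=o_p(\sqrt T)$. Both $\widehat My$ and $r_{-i}$ are columns of $\widehat Z_i$, so this vector equals $\widehat M\widehat Z_id$ for some $d$ with $\|d\|\ge1$. Therefore $\lambda_{\min}(\widehat B_i)\le d'\widehat B_id=o_p(1)$.

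Conditional convergence in probability for almost every realisation implies unconditional convergence in probability, by dominated convergence. A positive definite conditional limit is thus impossible under either reading. ∎

**Verification of Example 1.** Assumptions 1, 2 and 3(i) follow from Gaussian moment calculations. Assumption 3(ii) follows from $\widehat F'R=0$, $MR=R$ and Eq. (A.1). The vectors $V_i$ and $V^y$ are independent of $(F,R)$ and so satisfy Assumption 4. The vector $\varepsilon_i$ satisfies it exactly when $\lambda=0$.

Let $\Xi=(R^*_s,V_i,V^y)$, where $s$ is the sector of $i$. This standard Gaussian matrix is independent of $(F,\varepsilon_i)$. We have $MC_i=M\Xi+O_p(T^{-1/2})$, and Lemma A.2 gives $\widehat MC_i=\Xi+O_p(1)$. Hence $\widehat A_i=\widehat B_i\to_pI_3$. Moreover,

$$
Z_i'Mu_i=\Xi'M\varepsilon_i+O_p(1),\qquad M\varepsilon_i=\frac{\varepsilon_i-\lambda h}{1+\lambda^2}+O_p(1).
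$$

Conditioning on $(F,\varepsilon_i)$ gives Assumption 5 with $\Omega_i=I_3/(1+\lambda^2)$.

Next, $R'M\varepsilon_i=R^{*\prime}M\varepsilon_i=O_p(\sqrt T)$, so $M_R\widehat M\varepsilon_i=M\varepsilon_i+O_p(1)$. Also $\bar V=N^{-1/2}h+o_p(1)$. By Lemma A.2, and Lemma A.3 with $\xi=V_i$,

$$
X_i'(\widehat M-M)\varepsilon_i=F'\widehat M\varepsilon_i-V_i'\Delta\varepsilon_i=-\bar V'M\varepsilon_i+o_p(\sqrt T)=\frac{\lambda T}{(1+\lambda^2)\sqrt N}+o_p(\sqrt T).
$$

Finally, $\widehat s=O_p(1)$ by Lemma A.2 and Assumption 5, so $\sqrt T\,\widehat\alpha_i=T^{-1/2}X_i'\widehat M\varepsilon_i+o_p(1)$. The stated limit follows. ∎
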